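\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\R}{\mathbf R}
\newcommand{\C}{\mathbf C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ve}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\I}{Im}
\DeclareMathOperator{\RE}{Re}

\begin{document}
\title{ON UNIVERSALITY OF LARGE DEVIATIONS OF SMOOTHED EIGENVALUE DENSITY:
THE EXACT RANGE FOR ENTRIES OF FINITE VARIANCE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider real Wigner and sample covariance matrices built from i.i.d.\
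centred variables of unit variance, and their eigenvalue density smoothed on
a scale $1/N\ll\eta\ll1$ near a bulk point. We give a necessary and sufficient
condition on $\eta$ and on the tail of the entries for the rescaled trace of
the resolvent to obey the Coulomb gas large deviation principle with speed
$(N\eta)^2$. Finite variance alone suffices when $\eta=O(N^{-1/2})$.
\end{abstract}

The spectra of large random matrices, first described by Wigner \cite{W} and by
Marchenko and Pastur \cite{MP}, are expected to forget the distribution of the
entries when they are observed through a narrow window. Dyson \cite{D}
proposed to regard the eigenvalues in such a window as a Coulomb gas. This
picture predicts typical fluctuations, and it also predicts the probabilities
of rare events. For example, an interval that should contain $n\gg1$ eigenvalues
of a real symmetric matrix should be empty with probability about
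$\exp(-\pi^2n^2/16)$.

For matrices with independent entries one may doubt predictions of the second
kind. If the entries have a power tail, an entry comparable with the norm of
the matrix costs only a power of the dimension $N$. Each such entry can move
an eigenvalue across the boundary of the window, and $n$ of them are much
cheaper than $e^{-n^2}$ as soon as $n\gg\log N$. The purpose of this paper is to
show that the Coulomb gas nevertheless governs the large deviations, and to find
exactly the scales on which it does so.

Given a real symmetric $N\times N$ matrix $A_N$, a point $\lambda$ and a
scale $\eta=\eta_N$, put
\begin{equation}\label{sN}
s_N(\zeta)=N^{-1}\Tr\,(A_N-\lambda-\eta\zeta)^{-1},\qquad
\zeta\in\C_+=\{\I\zeta>0\}.
\end{equation}
Then $R_N=\I s_N(\ii)$ is the smoothed eigenvalue density of Boutet de Monvel and
Khorunzhy \cite{BK}, who take $\eta=N^{-\alpha}$. Throughout we work in the
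mesoscopic regime
$$
\eta\to0,\qquad L:=N\eta\to\infty .
$$
The function $s_N$ belongs to the space $\cH$ of holomorphic functions on $\C_+$
with nonnegative imaginary part. With locally uniform convergence, $\cH$ is a
Polish space and the sets $\{|s(\zeta)|\le R\}$, $\zeta$ fixed, are compact.
We write $\nu_s$ for the measure $\pi^{-1}\I s(t+\ii0)\dd t$.

Let $x$ be a real random variable whose law does not depend on $N$, with
$\E x=0$ and $\E x^2=1$. We consider the two ensembles
\begin{equation}\label{ens}
W_N(i,j)=\frac{x_{ij}}{\sqrt N},\qquad
H_{m,N}(i,j)=\frac1N\sum_{\mu=1}^m x_{i\mu}x_{j\mu},\qquad i,j=1,\dots,N .
\end{equation}
The variables are independent copies of $x$, subject to $x_{ij}=x_{ji}$ in the first
case, and $d_N=m/N\to d\in(0,\infty)$. The point $\lambda$ is fixed in the bulk,
which is $(-2,2)$ for $W_N$ and $((1-\sqrt d)^2,(1+\sqrt d)^2)$ for $H_{m,N}$. Let
$s_0$ be the value at $\lambda+\ii0$ of the Stieltjes transform of the semicircle or
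Marchenko--Pastur law. Thus $\I s_0=\pi\varrho(\lambda)>0$, where $\varrho$ is
the limiting density.

The tail of $x$ enters through one sequence. Let $K_N$ be the smallest $K\ge1$
such that
\begin{equation}\label{K}
\P\{|x|>u\}\le u^{-2}\exp(1-u^2/K)\qquad\hbox{for all }1\le u\le\sqrt N .
\end{equation}
Since $u^2\P\{|x|>u\}$ is at most $1$ and tends to $0$, we always have
$K_N\le N$ and $K_N=o(N)$.

\vskip 0.4cm
{\bf Theorem 1.} {\it Let $A_N$ be either of the matrices \eqref{ens}, let
$\lambda$ be a bulk point, and let $\eta\to0$, $L\to\infty$. If
\begin{equation}\label{cond}
\eta^2K_N\to0,
\end{equation}
then $s_N$ satisfies the large deviation principle in $\cH$ with speed $L^2$ and
good rate function}
\begin{equation}\label{rate}
I(s)=\frac1{2\pi}\int_{\C_+}|s(\zeta)-s_0|^2\dd^2\zeta .
\end{equation}

{\bf Theorem 2.} {\it In the same setting, suppose that \eqref{cond} fails. Then for
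every $\delta>0$ there is $C<\infty$ such that
$$
\limsup_{N\to\infty}L^{-2}\log\P\{\I s_N(\ii y)\le\delta\}\ge-C
\qquad\hbox{for all }y\ge1 .
$$
In particular, the conclusion of Theorem 1 is false at every bulk point.}

\vskip 0.4cm
{\bf Corollary.} {\it Assume the conditions of Theorem 1 and write
$\varrho=\varrho(\lambda)$. Then
\begin{align*}
L^{-2}\log\P\{R_N\ge\pi\varrho+r\}&\to-2r^2,\qquad 0<r<2\pi\varrho,\\
L^{-2}\log\P\{R_N\le\pi\varrho-r\}&\to-2r^2,\qquad 0<r<\pi\varrho/4 .
\end{align*}
If $\mathcal N$ is the number of eigenvalues in $(\lambda-\eta,\lambda+\eta)$ and
$n=2\varrho L$, then the upper and lower limits of
$n^{-2}\log\P\{\mathcal N\le\ve n\}$ both tend to $-\pi^2/16$ as $\ve\downarrow0$.}

\vskip 0.3cm
{\it Remark.} Condition \eqref{cond} holds for every law of finite variance when
$L=O(\sqrt N)$. For particular tails it reads as follows.
\begin{center}
\begin{tabular}{l|l|l}
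tail of $x$ & order of $K_N$ & exact range\\ \hline
$\P\{|x|>u\}\asymp u^{-p}$, $p>2$ & $N/\log N$ & $L\ll\sqrt{N\log N}$\\
$-\log\P\{|x|>u\}\asymp u^{a}$, $0<a<2$ & $N^{1-a/2}$ & $L\ll N^{1/2+a/4}$\\
sub-Gaussian & $1$ & $L\ll N$
\end{tabular}
\end{center}
Thus, for $\eta=N^{-\alpha}$ with $0<\alpha<1$, the large deviations are universal
in the whole class of finite variance exactly when $\alpha\ge1/2$. A given law is
covered on all mesoscopic scales only if it is sub-Gaussian.

\vskip 0.2cm
Let us compare these statements with what is known. Write
$\cE(\omega)=-\iint\log|t-t'|\dd\omega\dd\omega$. If $h$ is the Stieltjes transform of a
compactly supported signed measure $\omega$ of zero mass and finite energy, then
\begin{equation}\label{energy}
h(\zeta)=\ii\int_0^\infty e^{\ii k\zeta}\hat\omega(k)\dd k,\qquad
\frac1\pi\|h\|^2_{L^2(\C_+)}=\int_0^\infty|\hat\omega(k)|^2\frac{\dd k}k=\cE(\omega).
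\end{equation}
So \eqref{rate} is Dyson's electrostatic energy. It is also the quadratic form of
the Gaussian field found in \cite{BK}, where $LR_N$ has limiting variance $1/4$. The
Corollary shows that this Gaussian exponent remains exact when the density is
changed by a finite amount.

The central limit theorem of \cite{BK} has since been established on all scales
$0<\alpha<1$ for Wigner matrices with $4+\ve$ moments \cite{HK}, for sample
covariance matrices \cite{LSX} and for correlated matrices \cite{EL}. Local
universality is known with $2+\ve$ moments \cite{A}. These results concern typical
spectra. For rare events, \cite{ESY} bounds the probability of a finite change of
the density by $\exp(-c\sqrt L)$ for sub-Gaussian entries. Moderate deviations are
treated in \cite{DE}, and \cite{BLZ} gives sharp Gaussian tails for individual
eigenvalues down to polynomially small probabilities. Dyson's exponent and the large
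deviations of the counting function were proved for the limiting
$\mathrm{Sine}_\beta$ process in \cite{VV,HV}.

In the global regime the speed is $N^2$ for Gaussian entries \cite{BG}. For the
second line of the table it is $N^{1+a/2}$, with a non-universal rate
\cite{BC}. In both cases the speed is of order $N^2/K_N$. Our theorems therefore
say that heavy tails cannot be seen in a mesoscopic window until it becomes
equally cheap to deform the entire spectrum. We do not identify the rate
beyond this threshold. For an interval containing no eigenvalue at all, the
Corollary gives only the upper bound.

We now outline the method. We tilt the law of the matrix by
$\exp(-L^2\Phi(s_N))$ and derive a resolvent equation for the tilted law. Tilting of
this kind goes back to Johansson \cite{J} for invariant ensembles, and expansion in
a single entry to Khorunzhy, Khoruzhenko and Pastur \cite{KKP}. Under the tilt the
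large entries may be far from typical, and we do not try to find their law. As in
\cite{BC,A} we separate them from the others. We then absorb them exactly in
Pastur's equation for a deformed matrix \cite{P}, where only their global spectrum
matters. Two estimates make this possible. One is a local law that holds under the tilt
(Lemma 3). The other is a delocalization bound whose failure is much less likely than
$e^{-L^2}$ (Lemma 4); it uses nets of sparse vectors as in \cite{RV1}. Finally
we show that the resolvent equation determines the rate function, by transporting one
eigenvalue density to another. Transport maps were used for universality in
\cite{BFG}, and the characterization of local limits by loop equations on $\cH$ is
due to Bourgade and Huang \cite{BH}.

\vskip 0.3cm
We turn to the proofs, and treat both ensembles at once. Let
$X=N^{-1/2}\sum_ex_e\Delta_e$, where $e$ runs over the edges of a graph and $\Delta_e$
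is the adjacency matrix of $e$. For $W_N$ the graph is complete, with loops, and
$E=\lambda$. For $H_{m,N}$ it is complete bipartite on $N+m$ vertices, and
$E=\sqrt\lambda$. Put $G(z)=(X-z)^{-1}$ and $g=N^{-1}\Tr G$. A superscript $(i)$
denotes removal of the vertex $i$. The difference $G-G^{(i)}$ has rank one and norm
at most $2/\I z$.

In the bipartite case the diagonal blocks of $G$ have traces $Ng_1$ and $Ng_2$, where
$g_{1,2}=\frac12(g\pm(d_N-1)/z)$. If $\hat s_N$ is the function \eqref{sN} of
$H_{m,N}$ on the scale $2E\eta$, then
$$
g(z)=2z\,\hat s_N\big(\zeta+\eta\zeta^2/(2E)\big)-(d_N-1)/z,\qquad z=E+\eta\zeta .
$$
Uniformly on compact subsets of $\cH$, this relation tends to the affine bijection
$\hat s\mapsto2E\hat s-(d-1)/E$, which preserves the product of speed and rate.
A large deviation principle in $\cH$ with a good rate implies exponential tightness.
Hence it suffices to prove Theorem 1 for $g(E+\eta\zeta)$. From now on $s_N(\zeta)$
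denotes this function, $s_0$ denotes the corresponding limiting value, and
$\tilde X=(X-E)/\eta$.

In the Wigner case put $g_1=g_2=g$. The diagonal matrix with entries
$\Sigma_i=N^{-1}\sum_{j\sim i}G_{jj}$ equals $\Sigma(g)=\mathrm{diag}(g_2,g_1)$. We use
this formula for every complex $g$. Let $B_0(g)=-(z+\Sigma(g))^{-1}=\mathrm{diag}(b_1,b_2)$.
Direct computation gives
\begin{equation}\label{quad}
N^{-1}\Tr B_0(g)-g=b\,q_z(g),
\end{equation}
where, in the two cases respectively,
\begin{align*}
b&=b_1,& q_z(g)&=g^2+zg+1,\\
b&=(b_1+b_2)/4,& q_z(g)&=g^2+2zg+2(1+d_N)-(d_N-1)^2/z^2 .
\end{align*}
As $z\to E$ and $N\to\infty$, $q_z(g)$ tends to $q(g)=(g-s_0)(g-\bar s_0)$.

Let $g^0(z)$ be the root of $q_z$ given by the semicircle or Marchenko--Pastur law. On
the half-line $z=E+\ii y$, $y>0$, both the discriminant of $q_z$ and
$y+\I g^0_{1,2}$ stay away from zero. So there is $\delta_0>0$ with the following
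properties. The disc $\cD_z=\{|g-g^0(z)|\le2\delta_0\}$ is at distance at least
$\delta_0$ from the other root. On this disc $\I(z+\sigma^2\Sigma(g))\ge\delta_0$ for all
$\sigma^2\in[1/2,2]$. Fix $y_1\ge1$ so large that $|g-g^0|\le\delta_0$ at height $y_1$
for every matrix $X$.

Next we define the tilts. A {\it test function} is a real linear combination of
functions in $C_c^\infty(\R)$ and of real and imaginary parts of $(t-\zeta)^{-1}$. By the
Helffer--Sj\"ostrand formula it can be written
\begin{equation}\label{HSf}
f(t)=\int\frac{\mu(\mathrm d\zeta)}{t-\zeta},\qquad
\|\mu\|:=\int\sup_{t\in\R}\Big|\frac{t-\ii}{t-\zeta}\Big|^3|\mu|(\mathrm d\zeta)<\infty,
\end{equation}
with $\mu$ carried by a bounded subset of $\C\setminus\R$. Thus $|f'|\le\|\mu\|w^2$, where
$w(t)=|t-\ii|^{-1}$. With $s(\bar\zeta)=\overline{s(\zeta)}$, the functional
$\langle f,s\rangle=\int s\dd\mu$ is continuous on $\cH$, and
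$\langle f,s_N\rangle=L^{-1}\Tr f(\tilde X)$. Consider
$$
\Phi(s)=\Phi_0(\langle f_1,s\rangle,\dots,\langle f_p,s\rangle),\qquad
\varphi_s=\sum_k(\partial_k\Phi_0)\,f_k' .
$$
We call $\Phi$ {\it admissible} if $\Phi_0$ is smooth and bounded together with two
derivatives, and $\sup_s\int\varphi_s^2\dd\nu_s<\infty$. The last condition holds if
$\varphi_s=0$ for $s$ outside a compact set. Put
$$
\Psi=-L^2\Phi(s_N),\qquad \mathrm d\Q=e^\Psi\dd\P/\E e^\Psi .
$$
The main step is the following statement.

\vskip 0.3cm
{\bf Proposition.} {\it Assume \eqref{cond} and let $\Phi$ be admissible. The laws of $s_N$
under $\Q$ are tight in $\cH$, and each limit point is carried by solutions of}
\begin{equation}\label{loop}
q(s(\zeta))+2\int\frac{\varphi_s(t)}{t-\zeta}\dd\nu_s(t)=0,\qquad\zeta\in\C_+ .
\end{equation}

We assume \eqref{cond} until the proof of Theorem 2. The estimates in Lemmas 1--5
depend on $\Phi$ only through $p$, the norms in \eqref{HSf} and the bounds in the
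definition of admissibility. An event is {\it negligible} if its
$\Q$-probability decays faster than any power of $N$. We have $|\Psi|\le CL^2$, and by
interlacing a change of one row of $X$ changes $\Psi$ by at most $CL$. Therefore,
for every event $\Omega$ and vertex $i$,
\begin{equation}\label{transfer}
\Q(\Omega)\le e^{CL^2}\P(\Omega),\qquad
\Q(\Omega)\le e^{CL}\,\big\|\P(\Omega\mid X^{(i)})\big\|_\infty .
\end{equation}

Given a level $T$, call an edge {\it large} if it is a loop or $|x_e|>T$, and
{\it small} otherwise. Let $\bar x$ and $\sigma^2$ be the mean and variance of $x$
conditioned on $|x|\le T$. Write
$$
X=A+Y,\qquad Y=N^{-1/2}\sum_{e\ \rm small}(x_e-\bar x)\Delta_e,\qquad
B(g)=(A-z-\sigma^2\Sigma(g))^{-1}.
$$
Let $\cF_T$ be generated by the positions and values of the large edges. Given $\cF_T$,
the matrix $A$ is fixed and the entries of $Y$ are independent, centred and bounded
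by $2T/\sqrt N$. Different levels $T$ will be used in different lemmas. Since
$Y+\sigma^2\Sigma(g)=G^{-1}-B(g)^{-1}$,
\begin{equation}\label{ident}
N^{-1}\Tr\,(Y+\sigma^2\Sigma(g))\,G\,B(g)=N^{-1}\Tr B(g)-g .
\end{equation}

\vskip 0.2cm
{\bf Lemma 1.} {\it Let $\cL_T(\ve)$ be the event that $\Tr\min(A^2,1)\le\ve N$ and that
every vertex meets at most $CN/T^2$ large edges. For each $\ve>0$ there is $T(\ve)$ such
that, if $T(\ve)\le T\le\eta^{-1/4}$, then $|\sigma^2-1|\le\ve$ and the complement of
$\cL_T(\ve)$ is negligible.}

\vskip 0.2cm
{\it Proof.} By the Chernoff bound, a given vertex violates the second condition with
probability at most $e^{-N/T^2}$. As $N/T^2\ge N\sqrt\eta\gg L+\log N$, the second
inequality in \eqref{transfer} applies.

Put $v=\min(x^2,N)\mathbf 1_{|x|>T}$, $K=K_N$, and let $R\ge1$. By \eqref{K}, the event
$2^kRK<v\le2^{k+1}RK$ contributes at most $e/(2^kRK)$ to $\E e^{v/2K}$. Hence
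$$
\E e^{v/2K}\le1+\frac1{2K}\Big(e^{R/2}\,\E x^2\mathbf 1_{|x|>T}+\frac{4e}R\Big).
$$
Given $\ve'>0$, choose $R$ and then $T$ large. Then
$\P\{\sum_ev_e>\ve'N^2\}\le\exp(-\ve'N^2/4K_N)$. This event is negligible, because
$N^2/K_N\ge N$ and $N^2/K_N\gg L^2$. On its complement, the entries with
$|x_e|>\sqrt N$ form a matrix of rank at most $2\ve'N$. The rest of $A$ has squared
Hilbert--Schmidt norm at most $C(\ve'N+\bar x^2N+T^2)$. Since $\bar x\to0$ and
$\sigma\to1$ as $T\to\infty$, the lemma follows by interlacing. \hfill$\Box$

\vskip 0.2cm
This is the only place where \eqref{cond} is used. We record two consequences. Let
$D=\mathrm{diag}(1,-1)$ in the bipartite case and $D=1$ otherwise. Let $V_0$ be the
spectral subspace of $A$ for eigenvalues of modulus above $\ve^{1/3}$, and put
$V=V_0+DV_0$. Denote orthogonal projections by $\Pi$. We have
$B-B_0=-B_0(A+(1-\sigma^2)\Sigma)B$ and $B_0V_0\subset V$. So on $\cL_T(\ve)$,
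whenever $g$, $B(g)$ and $B_0(g)$ are bounded,
\begin{equation}\label{BB}
\dim V\le2\ve^{1/3}N,\qquad
\|(1-\Pi_V)(B-B_0)\|+N^{-1}|\Tr(B-B_0)|\le C\ve^{1/3}.
\end{equation}
For $z=E+\ii y$, $y\le y_1$, and $g\in\cD_z$ we have $\I b\ge c$. Thus \eqref{quad} gives
\begin{equation}\label{stab}
|g-g^0(z)|\le C\big(\ve^{1/3}+|N^{-1}\Tr B(g)-g|\big).
\end{equation}

\vskip 0.2cm
{\bf Lemma 2.} {\it For every $c_1>0$ there are $c,C>0$ such that, if $N\I z\ge C$,
$$
\P\{\I(z+\Sigma_i)\ge c_1,\ |G_{ii}|>C\mid X^{(i)}\}\le Ce^{-cN\I z}.
$$
The same holds for minors of $X$. The constants depend on the law of $x$ only through a
number $a>0$ with $\P\{a\le|x-x'|\le1/a\}\ge a$, where $x'$ is an independent copy.}

\vskip 0.2cm
{\it Proof.} We may assume $\I z\le c_1/2$. Let $M$ be the restriction of $\I G^{(i)}$ to the
neighbours $j\ne i$ of $i$, and let $\mathbf x=(x_{ij})_j$. On the event in question
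$\Tr M\ge cN$. Also $\|M\|\le1/\I z$, and by the Schur formula
\begin{equation}\label{schur}
1/|G_{ii}|\ge N^{-1}|M^{1/2}\mathbf x|^2 .
\end{equation}
We have $\P\{|M^{1/2}\mathbf x|\le r\}^2\le\P\{|M^{1/2}(\mathbf x-\mathbf x')|\le2r\}$. The
coordinates of $\mathbf x-\mathbf x'$ have independent symmetric signs. Let $S$ be the set
of those whose modulus is in $[a,1/a]$. By the Chernoff bound
$\sum_{j\in S}M_{jj}\ge\frac a2\Tr M$, except with probability $\exp(-c\Tr M/\|M\|)$.
Condition on the moduli and on the signs outside $S$. It remains to use
\cite[Corollary 2.4]{RV2}: for a vector $\epsilon$ of independent signs, any matrix $U$ and
any vector $u$,
$$
\P\{|U\epsilon-u|<\tfrac12\|U\|_\HS\}\le2\exp(-c\|U\|_\HS^2/\|U\|^2).\eqno\Box
$$

Put $\ell=\log(1/\eta)$, and write $U\prec U'$ if $U\le\ell^CU'$. We shall use the
operator inequality
\begin{equation}\label{dyad}
|G(E+\ii y)|\le C\sum_{k\ge0}\I G(E+\ii2^ky),
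\end{equation}
where $|G|=(G^*G)^{1/2}$. It is checked on each eigenvalue.

\vskip 0.3cm
{\bf Lemma 3.} {\it Fix $\delta\in(0,\delta_0)$. Outside a negligible event,
$|g-g^0|\le\delta$ at all points $E+\ii y$ with $\eta\ell^{10}\le y\le y_1$, and}
\begin{equation}\label{diag}
\max_i|G(E+\ii\eta)|_{ii}\prec1 .
\end{equation}

{\it Proof.} Take $T=\ell$ and $t=L\ell^2$. Since $\log N=\log L+\ell$, the quantity
$e^{CL-ct}$ decays faster than any power of $N$. Let $y$ and $\gamma\in\cD_z$ run over
grids of mesh $N^{-10}$, and put $B=B(\gamma)$.

Fix $i$. Let $\xi$ and $a$ be the $i$-th columns of $Y$ and $A$, and let $u=GBe_i$. A prime
denotes deletion of the $i$-th coordinate. The equation $(X-z)u=Be_i$ shows that
$$
u'+u_iG^{(i)}\xi'\in\mathrm{span}\{G^{(i)}(Be_i)',\,G^{(i)}a'\}.
$$
This plane is fixed given $\cF_T$ and $X^{(i)}$. Put
$h=N^{-1/2}(\|G^{(i)}\|_\HS+\sqrt t/y)$. By the inequalities of Hoeffding and of
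Hanson--Wright \cite{RV2}, except with conditional probability $Ce^{-t}$,
\begin{gather*}
|\xi'\cdot v|\le CT\sqrt{t/N}\,|v|\ \hbox{ for all $v$ in the plane},\qquad
|G^{(i)}\xi'|\le CTh,\\
\Big|\xi'\cdot G^{(i)}\xi'-\frac{\sigma^2}N\sum_{j:\ ij\ \rm small}G^{(i)}_{jj}\Big|
\le CT^2\sqrt{t/N}\,h .
\end{gather*}
By \eqref{transfer} we may assume that these bounds hold, and that the event of Lemma 2
does not occur, for all $i$ and all grid points. We also assume $\cL_T(\ve)$, with $\ve$ small.

Descend along the grid from $y_1$, supposing that $|g-g^0|\le\delta/2$ at all higher grid
points. At the current point $g\in\cD_z$ by continuity. Hence $\max_j|G_{jj}|\le C$ by
Lemma 2. Moreover $h\le Cy^{-1/2}$ and $\sqrt{t/Ny}\le\ell^{-4}$. The large edges
contribute $O(T^{-2})$ to $\Sigma_i$. Since $(YGB)_{ii}=\xi'\cdot u'$, we obtain
$$
\big|\big((Y+\sigma^2\Sigma(g))GB\big)_{ii}\big|
\le C\ell^{-2}\big(|(GB)_{ii}|+\sqrt y\,|GBe_i|\big).
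$$
Now $\sum_i|(GB)_{ii}|\le C\Tr|G|\le CN\ell$ by \eqref{dyad}, and
$\sum_i|GBe_i|\le C\sqrt N\|G\|_\HS\le CN/\sqrt y$. Take $\gamma$ nearest to $g$ and use
\eqref{ident}. This gives $N^{-1}\Tr B(g)-g=O(1/\ell)$, and \eqref{stab} continues the
induction. The bounds extend from the grid by continuity. Finally $y\I G_{ii}(E+\ii y)$
increases with $y$, so \eqref{dyad} gives \eqref{diag}. \hfill$\Box$

\vskip 0.3cm
{\bf Lemma 4.} {\it There are $\kappa_0,C>0$ with the following property. Let
$\eta^{1/100}\le\kappa\le\kappa_0$. Let $\mathcal V$ consist of all coordinate subspaces of
dimension at most $\kappa^{16}N$, and of one more subspace, of dimension at most
$\kappa^{16}N$, that is $\cF_{1/\kappa^2}$-measurable. Outside a negligible event,
$$
\sum_j|\Pi_{V_j}Me_j|^2\le C\kappa\,(\|M\|_\HS^2+L)
$$
simultaneously for all $V_j\in\mathcal V$ and all $M=f(\tilde X)$ with $|f|\le w$.}

\vskip 0.2cm
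{\it Proof.} Take $T=\kappa^{-2}$. Condition on $\cF_T$, and assume $\cL_T(\ve)$ with a small
fixed $\ve$. Expectations in this proof refer to this conditional version of $\P$.

We first show that $\|\E G(E+\ii\kappa)\|\le C_0$, with $C_0$ independent of $\kappa$. Let
$\kappa\le y\le y_1$ and let $u,v$ be unit vectors. For $F=v\cdot\Delta_eGu$, regarded as a
function of $x_e$, Taylor's formula gives
$\E(x_e-\bar x)F=\sigma^2\E F'+O(T\,\E\sup|F''|)$. For $e=\{i,j\}$,
$$
|F''|\le CN^{-1}\kappa^{-2}(|v_i|+|v_j|)(|(Gu)_i|+|(Gu)_j|).
$$
By the resolvent identity, the last factor changes by at most a constant multiple when
$x_e$ varies in $[-T,T]$. Also
$$
\Big\|N^{-1}\sum_{e\ \rm small}\Delta_eG\Delta_e-\Sigma(g)\Big\|\le C(T^{-2}+N^{-1/2})/\kappa,
$$
and $\mathrm{Var}\,g\le C/(N\kappa^2)$ by the Efron--Stein inequality applied to rows.
Summing over $e$, we find
$$
\|\E YG+\sigma^2\Sigma(\E g)\E G\|\le C(T^{-2}\kappa^{-2}+TN^{-1/2}\kappa^{-3})\le C\kappa^2 .
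$$
Hence $\|\E G-B(\E g)\|\le C\kappa^2$ as long as $\E g\in\cD_z$. By \eqref{stab} and continuity
in $y$, $\E g$ does not leave $\cD_z$. This proves the claim.

Next let $r=\lceil L\sqrt\eta\rceil$ and $Z=\Tr\Pi_U\I G(E+\ii\kappa)$, where $U$ is a fixed
subspace of dimension at most $r$. Then $\E Z\le C_0r$. Replacing $X$ by $X+h\Delta_e$, with
resolvent $G'$, changes $G$ by $-hG\Delta_eG+h^2G\Delta_eG'\Delta_eG$. Here
$|h|\le2T/\sqrt N$ and $\|G\Pi_UG\|_\HS^2\le r\kappa^{-4}$. Consequently
$$
\sum_{e\ \rm small}\big(Z-\inf_{x_e}Z\big)^2\le CT^4\kappa^{-6}r/N=C\kappa^{-14}r/N .
$$
For a function of independent variables, a uniform bound $v_0$ on this sum implies
$\P\{Z>\E Z+t\}\le e^{-t^2/2v_0}$ \cite[Theorem 6.7]{BLM}. So $Z\le(C_0+1)r$, except with
probability $\exp(-c\kappa^{14}rN)$.

Choose $1/2$-nets of the unit spheres of the spaces in $\mathcal V$. Their union has at most
$\exp(\kappa^{15}N)$ points. The bound on $Z$ therefore holds for all $U$ spanned by at
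most $r$ net points, except with probability $\exp(-c\kappa^{14}rN/2)$. This exception is
negligible, because $\kappa^{14}rN\gg L^2+\log N$. The spectral projection $\Pi$ of $X$ on
$[E-\kappa,E+\kappa]$ satisfies $\Pi\le2\kappa\I G(E+\ii\kappa)$. Thus
$\Tr\Pi_U\Pi\le C_1\kappa r$ for all these $U$.

We now build one such $U$, starting from $\{0\}$. Let $\Pi'$ be the projection on
$\mathrm{ran}\,\Pi\cap U^\perp$. If some net point $v$ has $|\Pi'v|^2>C_1\kappa$, adjoin it to
$U$. This increases $\Tr\Pi_U\Pi$ by at least $|\Pi(1-\Pi_U)v|^2\ge|\Pi'v|^2$. So the procedure
stops after fewer than $r$ steps. At that time $\mathrm{rank}(\Pi-\Pi')\le L\sqrt\eta$, and
$\|\Pi_V\Pi'\|^2\le4C_1\kappa$ for all $V\in\mathcal V$. Splitting
$M=\Pi'M+(\Pi-\Pi')M+(1-\Pi)M$ bounds the sum in the lemma by
$$
C\big(\kappa\|M\|_\HS^2+L\sqrt\eta+N\eta^2\kappa^{-2}\big)\le C\kappa(\|M\|^2_\HS+L).\eqno\Box
$$

For the next lemma and the proof of the Proposition, put $T=\eta^{-1/2000}$ and
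$z=E+\ii y\eta$ with $1\le y\le2\ell^{10}$, so that $g=s_N(\ii y)$. Write
$\partial_e=\partial/\partial x_e$ and $\varphi=\varphi_{s_N}(\tilde X)$. For $e=\{i,j\}$,
$i\ne j$,
\begin{equation}\label{grad}
\partial_e\Psi=-2\sqrt N\,\varphi_{ij},\qquad\sum_e|\partial_e\Psi|^2\le CNL .
\end{equation}
A {\it multiplier} is a smooth compactly supported function $\chi$ of $s(\ii y)\in\C_+$ and of
finitely many other quantities $\langle f,s\rangle$.

\vskip 0.3cm
{\bf Lemma 5.} {\it For every multiplier $\chi$,
\begin{equation}\label{SD}
\E_\Q\,\chi(s_N)\big[N^{-1}\Tr B(g)-g-\Theta\big]=O\Big(\frac1T+\frac1{L\sqrt y}\Big),
\end{equation}
where $\Theta=\sigma^2N^{-3/2}\sum_{e\ \rm small}\Tr(\Delta_eGB(g))\,\partial_e\Psi$. This holds for
fixed $y$, and uniformly in $y$ if $\chi$ is a fixed function of $s(\ii y)$ alone.}

\vskip 0.2cm
{\it Proof.} We begin with one variable. Let $\langle\cdot\rangle$ be the expectation for the law
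of $x$ conditioned on $|x|\le T$ and tilted by $e^{\psi}$. Suppose that on $[-T,T]$ we have
$|\psi''|\le p_0\le T^{-2}$, $|F'|\le p_1$ and $|F''|\le p_2$. Put $\tilde x=x-\bar x$ and
$\Lambda(a)=\min(a^2,|a|)$. We claim that
\begin{equation}\label{one}
|\langle\tilde xF-\sigma^2F'-\sigma^2\psi'F\rangle|\le
CT^5\big\{|F|(\Lambda(\psi')+p_0)+p_1(|\psi'|+p_0)+p_2\big\},
\end{equation}
with the right side evaluated at any point of $[-T,T]$.

Indeed, let $a=\psi'(\bar x)$. If $T|a|\le1$, the tilted density is
$1+a\tilde x+O(T^2(a^2+p_0))$. Hence
$$
\langle\tilde x\rangle=\sigma^2a+O(T^3(\Lambda(a)+p_0)),\qquad
\langle\tilde x^2\rangle=\sigma^2+O(T^3(|a|+p_0)).
$$
If $T|a|>1$, these bounds are trivial. Taylor expansion at $\bar x$ now gives \eqref{one} at the
point $\bar x$, with $T^3$ in place of $T^5$. Moving to another point changes $\psi'$ by at most
$2Tp_0$ and $F$ by at most $2Tp_1$, and costs a factor $CT^2$.

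Let $B$ be an $\cF_T$-measurable matrix with $\|B\|\le C$. For a small edge $e$, apply
\eqref{one} conditionally on all other entries, with $\psi=\Psi$ and $F=F_e=\Tr\Delta_eGB$.
We evaluate the right side at the actual value of $x_e$. The left side is always bounded by
a power of $N$. So we may assume $\cL_T(\ve)$, \eqref{diag}, and the conclusion of Lemma 4
with $\kappa=\eta^{1/100}$.

Denote by $[\,\cdot\,]$ the $2\times2$ block indexed by $e$. A change of $X$ by $h\Delta_e$,
$|h|\le2T/\sqrt N$, multiplies $[G]$ and $[GB]$ on the left by $(1+h[G][\Delta_e])^{-1}$. By
\eqref{diag} this factor is $1+o(1)$ at every height above $\eta$. By \eqref{dyad}, the bound
\eqref{diag} therefore persists for the two vertices of $e$. We may thus take
$$
p_1\prec N^{-1/2}\|[GB]\|,\qquad p_2\prec N^{-1}\|[GB]\|,\qquad p_0\prec\eta .
$$
For the last bound we used $\partial_eg=-N^{-3/2}\Tr\Delta_eG^2$ and
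$\partial_e^2g=2N^{-2}\Tr\Delta_eG\Delta_eG^2$. Together with \eqref{HSf} these give
$|\partial_e\langle f,s_N\rangle|\prec N^{-3/2}\eta^{-1}$ and
$|\partial_e^2\langle f,s_N\rangle|\prec N^{-2}\eta^{-1}$.

We sum over $e$. Since $|(GB)_{ij}|^2\le|G|_{ii}(B^*|G|B)_{jj}$, we have
$\sum_e\|[GB]\|^2\prec N^2$. Also $\sum_e|F_e|^2\le C\|G\|_\HS^2\prec N/\eta$. By \eqref{diag},
$|\varphi e_j|^2\prec\eta$. So in each column of $\varphi$ the number of entries above
$\eta^{1/10}N^{-1/2}$ is $\prec\eta^{4/5}N$, hence at most $\kappa^{16}N$. Lemma 4 controls these
entries, and \eqref{grad} controls the others:
$$
\sum_e\Lambda(\partial_e\Psi)^2\le C(\kappa+\eta^{1/5})NL .
$$
By the Schwarz inequality, the sum of the right sides of \eqref{one} is
$\prec T^5\eta^{1/200}N^{3/2}$, which is $O(N^{3/2}/T)$.

Let $G^\circ$ be the matrix with entries $G_{ij}\mathbf 1_{ij\ \rm small}$. Then
\begin{align*}
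N^{-3/2}\sum_{e\ \rm small}\tilde x_eF_e&=N^{-1}\Tr YGB,\\
N^{-3/2}\sum_{e\ \rm small}\partial_eF_e&=-N^{-1}\Tr\Sigma(g)GB-N^{-2}\Tr G^\circ GB+O(\ell^CT^{-2}).
\end{align*}
We have proved that
\begin{equation}\label{lin}
\E_\Q\Big[\frac1N\Tr(Y+\sigma^2\Sigma(g))GB+\frac{\sigma^2}{N^2}\Tr G^\circ GB
-\frac{\sigma^2}{N^{3/2}}\sum_{e\ \rm small}F_e\,\partial_e\Psi\Big]=O(1/T).
\end{equation}

To insert a real multiplier, apply \eqref{lin} also to $\Phi-L^{-2}\log(C+\chi)$, which is admissible
with uniform bounds, and take a linear combination of the two relations. The only new term
is $\sigma^2N^{-3/2}\sum F_e\partial_e\chi$. On the support of $\chi$ we have
$\|G\|_\HS^2\le CN/(y\eta)$. So the new term is $O(L^{-2}y^{-1/2})$, and the term with $G^\circ$ is
$O(1/Ly)$. Complex multipliers follow by linearity.

Finally write $B(g)=(2\pi\ii)^{-1}\oint B(\gamma)(\gamma-g)^{-1}\dd\gamma$, along a fixed contour in
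$\C_+$ that surrounds the values of $g$ on the support of $\chi$. For large $N$ the matrices
$B(\gamma)$ are uniformly bounded on and inside the contour, and $\chi/(\gamma-g)$ is again a
multiplier. Integration over $\gamma$ and \eqref{ident} give \eqref{SD}. \hfill$\Box$

\vskip 0.3cm
{\it Proof of the Proposition.} By \eqref{quad}, \eqref{BB} and Lemma 1, outside a negligible event
$N^{-1}\Tr B(g)-g$ is within any prescribed distance of $b\,q(g)$, uniformly for $g$ in a compact
subset of $\C_+$. Here $b=b(g)$ is evaluated at $z=E$, $d_N=d$, and $\I b>0$. By \eqref{grad},
$\Theta=O(y^{-1/2})$ on the support of a multiplier.

Put $\delta=\I s_0/10$. Use \eqref{SD} with $\chi=\chi_0(g)\,\overline{b\,q(g)}$, where
$\chi_0\ge0$ equals $1$ on the annulus $\delta\le|g-s_0|\le2\delta$ and is supported in a slightly
larger one. We obtain
$$
\Q\{\delta\le|s_N(\ii y)-s_0|\le2\delta\}\le C(y^{-1/2}+1/T).
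$$
Since $|s'(\ii y)|\le\I s(\ii y)/y$, there is $\rho\in(1,2)$ such that $s_N$ cannot jump over
the annulus between the heights $\rho y$ and $y$. By Lemma 3, $|s_N(\ii y)-s_0|<\delta$ for
$\ell^{10}\le y\le2\ell^{10}$. Summing over the $O(\log\ell)$ heights $y_0\rho^k$ gives
$$
\limsup_{N\to\infty}\Q\{|s_N(\ii y_0)-s_0|>\delta\}\le Cy_0^{-1/2}.
$$
This proves tightness. It also shows that no limit point charges the real constants, which are
the only elements of $\cH$ whose imaginary part vanishes somewhere.

Now fix $y$, $\chi$ and a small $\kappa$. Take $\ve$ with $2\ve^{1/3}\le\kappa^{16}$. Apply Lemma 4
to $M=\eta G$ and the subspace $V$ of \eqref{BB}; note that $\cF_T\subset\cF_{1/\kappa^2}$. This
gives $\|G(B-B_0)\|_\HS^2\le C\kappa N/\eta$ on the support of $\chi$. So we may replace $B(g)$ by
$B_0(g)$ in $\Theta$, with error $O(\sqrt\kappa)$. Applying Lemma 4 to $\varphi$, we may then restore
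the large edges, with the same error. Hence
$$
\Theta=-(b_1+b_2)\,N^{-1}\sum_{i\sim j}G_{ij}\varphi_{ij}+O(\sqrt\kappa),
$$
where the sum is over ordered pairs. In the Wigner case the sum is $\Tr G\varphi$. In the bipartite
case it is $\frac12(\Tr G\varphi-\Tr GD\varphi D)$. Here $DXD=-X$, $E\ne0$ and $|\varphi_s|\le Cw^2$, so
$N^{-1}\Tr GD\varphi D=O(\eta)$ on the support of $\chi$. In both cases
$$
\Theta=-2b\int\frac{\varphi_{s_N}(t)}{t-\ii y}\dd\nu_{s_N}(t)+O(\sqrt\kappa).
$$
The integral is a continuous function of $s$, since the integrand is $O(w^3)$. Let $N\to\infty$
and then $\kappa\to0$ in \eqref{SD}. Under any limit point, $b$ times the left side of \eqref{loop} at
$\zeta=\ii y$ is orthogonal to every multiplier, and so vanishes almost surely. Using all
rational $y\ge1$ and analyticity, we get \eqref{loop}. \hfill$\Box$

\vskip 0.3cm
The rest of the proof of Theorem 1 uses the matrices only through the Proposition.

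\vskip 0.3cm
{\bf Lemma 6.} {\it Every subsequence has a further subsequence along which $s_N$ satisfies a large
deviation principle with speed $L^2$ and a good rate function $J$. If $J(s)<\infty$, then
$\sup_{\zeta\in\C_+}\I\zeta\,|s(\zeta)-s_0|<\infty$.}

\vskip 0.2cm
{\it Proof.} Fix $\zeta\in\C_+$ and $M>0$, and put $u(s)=\I\zeta\,|s(\zeta)-s_0|$. Take $\Phi=-h(u)$, where
$h$ is smooth, $h=0$ on $[0,3]$, $h=M$ on $[M+4,\infty)$ and $0\le h'\le1$. Then
$|\varphi_s(t)|\le\I\zeta\,|t-\zeta|^{-2}$. So a solution of \eqref{loop} satisfies
$$
|q(s(\zeta))|\le2\I s(\zeta)/\I\zeta\le2|s(\zeta)-\bar s_0|/\I\zeta,
$$
that is, $u\le2$. Therefore $\Q\{u<3\}\to1$. It follows that $\E e^{\Psi}\le2$ and
$\P\{u\ge M+4\}\le2e^{-ML^2}$ for large $N$. This is exponential tightness, which yields the
subsequence \cite[Lemma 4.1.23]{DZ}. The same bound gives $J\ge u-4$. \hfill$\Box$

\vskip 0.3cm
We must show that $J=I$. Given $s$ and $r>0$, let $\nu^r$ be the restriction of $\nu=\nu_s$ to $[-r,r]$.
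The function $s(\zeta)-\RE s_0-\int(t-\zeta)^{-1}\dd\nu^r$ is real analytic on $(-r,r)$. Let $U$ be a
primitive of it. Write $v^{[1]}(t,t')=(v(t)-v(t'))/(t-t')$. For $v\in C_c^\infty(-r,r)$, expanding
$q(s)=(s-\RE s_0)^2+(\I s_0)^2$ gives
\begin{equation}\label{Av}
\cA_v(s):=\frac1{2\pi}\int v(t)\I q(s(t+\ii0))\dd t
=-\frac12\iint v^{[1]}\dd\nu^r\dd\nu^r+\int vU'\dd\nu .
\end{equation}
By the Helffer--Sj\"ostrand formula, $\cA_v(s)$ is jointly continuous in $v$ and $s$. Equation
\eqref{loop} implies
\begin{equation}\label{weak}
\cA_v(s)=-\int\varphi_s\,v\dd\nu_s .
\end{equation}
An increasing map $\tau$ of $\R$, equal to the identity outside a compact set, acts on $\cH$ by
$$
(\tau s)(\zeta)=s(\zeta)+\int\Big(\frac1{\tau(t)-\zeta}-\frac1{t-\zeta}\Big)\dd\nu_s(t).
$$
The measure of $\tau s$ is the image of $\nu_s$. A smooth diffeomorphism acts as a homeomorphism,
and $\langle f,\tau s\rangle=\langle f\circ\tau,s\rangle$.

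\vskip 0.3cm
{\bf Lemma 7.} {\it Let $J(s)<\infty$, and let $\tau$ be a smooth diffeomorphism equal to the identity
outside a compact subset of $(-r,r)$. Then}
\begin{equation}\label{qi}
J(\tau s)-J(s)=-\frac12\iint\log\tau^{[1]}\dd\nu^r\dd\nu^r+\int(U\circ\tau-U)\dd\nu .
\end{equation}

{\it Proof.} For $0\le\theta\le1$ put $\tau_\theta=(1-\theta)\,\mathrm{id}+\theta\tau$ and
$v_\theta=(\partial_\theta\tau_\theta)\circ\tau_\theta^{-1}$. By \eqref{Av}, the right side of \eqref{qi} is
$\int_0^1a(\theta)\dd\theta$, where $a(\theta)=\cA_{v_\theta}(\tau_\theta s)$.

Fix $M>J(s)+1+\int_0^1|a|$ and $\ve\in(0,1)$. Choose a compact neighbourhood $O$ of $s$ so small that
$|\cA_{v_\theta}-a(\theta)|\le\ve$ on $\tau_\theta O$ for all $\theta$. Values at finitely many points define a
base of neighbourhoods in $\cH$. So there is an admissible $\Phi\ge0$ that vanishes at $s$ and equals $M$,
with $\varphi=0$, outside $O$. The functionals $\Phi_\theta=\Phi\circ\tau_\theta^{-1}$ are admissible. By
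Varadhan's lemma \cite{DZ},
$$
j_N(\theta):=-L^{-2}\log\E e^{-L^2\Phi_\theta(s_N)}\to j(\theta):=\inf(J+\Phi_\theta).
$$
The derivative $j_N'(\theta)$ is the expectation, under the tilt by $\Phi_\theta$, of
$-\int\varphi^\theta_{s_N}v_\theta\dd\nu_{s_N}$, where $\varphi^\theta$ corresponds to $\Phi_\theta$. This is a
continuous function of $s_N$, bounded uniformly in $\theta$. In particular $j$ is Lipschitz.

If $j(\theta)<M$, the tilted law concentrates on $\tau_\theta O$. By the Proposition and \eqref{weak}, all limit
points of $j_N'(\theta)$ then lie within $\ve$ of $a(\theta)$. Fatou's lemma gives
$$
\Big|j(\theta)-j(0)-\int_0^\theta a\Big|\le\ve
$$
up to the first time at which $j=M$. Since $j(0)\le J(s)$, the choice of $M$ shows that there is no such
time. Hence $\inf_{\tau_\theta O}J\le j(\theta)\le J(\tau_\theta s)$ for all $\theta$. Shrink $O$ to $s$, let
$\ve\to0$, and use the lower semicontinuity of $J$. \hfill$\Box$

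\vskip 0.3cm
Let $\cC_R(s)$ be the set of $s'\in\cH$ such that $s'-s$ is the Stieltjes transform of a measure of zero
mass carried by $[-R,R]$. This set is convex and compact.

\vskip 0.3cm
{\bf Lemma 8.} {\it If $J(s)<\infty$, then $\cE(\nu^r)<\infty$ for all $r$. Moreover, for $s'\in\cC_R(s)$ with
measure $\nu'$, and $r>R$,}
\begin{equation}\label{loc}
J(s')-J(s)=\tfrac12\big(\cE(\nu'^r)-\cE(\nu^r)\big)+\int U\dd(\nu'-\nu).
\end{equation}

{\it Proof.} The measure $\nu$ has no atoms. Otherwise we could take $\tau'\ge1/2$ everywhere, with $\tau'$
arbitrarily large at the atom, and \eqref{qi} would make $J$ negative. So there is a nondecreasing map
$\tau_*$ of $[-R,R]$ into itself that carries $\nu^R$ to $\nu'^R$. Extend it by the identity, and put
$\tau_\ve=\ve\,\mathrm{id}+(1-\ve)\tau_*$.

Convolutions of $\tau_\ve$ with even mollifiers are diffeomorphisms as in Lemma 7. Their derivatives are at
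least $\ve$, and they converge to $\tau_\ve$ $\nu$-almost everywhere. By lower semicontinuity and Fatou's lemma,
$$
0\le J(\tau_\ve s)\le J(s)-\frac12\iint\log\big(\ve+(1-\ve)\tau_*^{[1]}\big)\dd\nu^r\dd\nu^r
+\int(U\circ\tau_\ve-U)\dd\nu .
$$
First take $\nu'$ uniform on $[-R,R]$. Bound the logarithm from below by $\log((1-\ve)\tau_*^{[1]})$ on
$[-R,R]^2$, and by $\log\ve$ elsewhere. This shows that $\cE(\nu^R)<\infty$, for every $R$.

Now take any $s'$ with $\cE(\nu'^r)<\infty$. Use the first of these lower bounds everywhere and let $\ve\to0$. We get
the inequality $\le$ in \eqref{loc}. In particular $J(s')<\infty$, and exchanging $s$ and $s'$ gives equality.
If $\cE(\nu'^r)=\infty$, then $J(s')=\infty$ by the first assertion. \hfill$\Box$

\vskip 0.3cm
{\it Proof of Theorem 1.} We first prove $J\ge I$. Let $J(s)<\infty$, and let $s^R$ minimize $J$ on $\cC_R(s)$.
By \eqref{loc}, $J$ is a quadratic polynomial on the segment from $s^R$ to $s$. Its leading coefficient is
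$\frac12\cE(\nu_s-\nu_{s^R})$, and its derivative at $s^R$ is nonnegative. So by \eqref{energy}
\begin{equation}\label{proj}
J(s)\ge J(s^R)+\frac1{2\pi}\|s-s^R\|^2_{L^2(\C_+)} .
\end{equation}
The $s^R$ lie in a compact level set of $J$. Let $s^\infty$ be a limit point as $R\to\infty$. By minimality and
\eqref{qi}, $\cA_v(s^R)=0$ for $v\in C_c^\infty(-R,R)$. Hence $\cA_v(s^\infty)=0$ for all $v$, and by the reflection
principle $F=q(s^\infty)$ extends to an entire function. Lemma 6 gives
$|F(\zeta)|\le C(|\I\zeta|^{-1}+|\I\zeta|^{-2})$. The mean value inequality for the subharmonic function
$|F|^{1/3}$ shows that $F$ is bounded, and so $F=0$. Thus $s^\infty=s_0$. Fatou's lemma in \eqref{proj} gives
$J(s)\ge I(s)$. Since $J$ vanishes somewhere, it also follows that $J(s_0)=0$.

For $s=s_0$, the function $U(t)-\int\log|t-t'|\dd\nu^r(t')$ has derivative zero on $(-r,r)$. So \eqref{loc} and
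\eqref{energy} show that $J=I$ on every $\cC_R(s_0)$.

Now let $I(s)<\infty$ and $h=s-s_0$. By the Paley--Wiener theorem $h$ has the Fourier representation in
\eqref{energy}, with $\hat\omega\in L^2(\mathrm dk/k)$. Since $C_c^\infty$ is dense in the homogeneous Sobolev space of
order $1/2$, $h$ is the limit in $L^2(\C_+)$ of Stieltjes transforms $h_k$ of real $C_c^\infty$ densities with zero
integral. Let $\phi\ge0$ be a compactly supported mollifier. Convolution with $\phi$ in the real direction is
bounded from holomorphic $L^2(\C_+)$ to $L^\infty(\C_+)$, by the same representation. The function
$s_0+(1-\ve)\,h*\phi$ has imaginary part at least $\ve\I s_0$. Hence $s_0+(1-\ve)\,h_k*\phi$ belongs to $\cH$
for large $k$, and therefore to some $\cC_R(s_0)$. These functions approximate $s$ in $L^2(\C_+)$, and so in $\cH$.
Lower semicontinuity gives $J(s)\le I(s)$.

Thus every subsequential rate function equals $I$, and the theorem is proved. \hfill$\Box$

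\vskip 0.3cm
The reproducing kernel of the holomorphic functions in $L^2(\C_+)$ is $-\pi^{-1}(\zeta-\bar\zeta')^{-2}$. Therefore
\begin{equation}\label{point}
I(s)\ge2y^2\,|s(\ii y)-s_0|^2 .
\end{equation}

\vskip 0.2cm
{\it Proof of Theorem 2.} Pass to a subsequence on which $\eta^2K_N\ge c$. Then $K_N\to\infty$ and $L^2\ge cN$. By the
definition of $K_N$ there is $u\in[1,\sqrt N]$ with
$$
\P\{|x|>u\}>u^{-2}\exp(1-2u^2/K_N).
$$
Chebyshev's inequality forces $u^2>K_N/2$. Fix $M\ge1$ and put $\theta=M/u^2$, which tends to $0$. Under a new law
$\P'$, draw each entry independently from the law of $x$ with probability $1-\theta$, and from that law conditioned
on $|x|>u$ with probability $\theta$. The relative entropy of one entry is at most
$$
(M+1)u^{-2}\log(1+Me^{2u^2/K_N})\le C_M/K_N .
$$
So the relative entropy of $\P'$ with respect to $\P$ is $O_M(L^2)$. By the entropy inequality, an event of
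$\P'$-probability at least $1/2$ has $\P$-probability at least $e^{-C_ML^2}$.

Let $z\to E$ with $\I z\asymp\eta$, and put $\Omega=\{\I g(z)\ge\delta\}$. We show that $\P'(\Omega)\le1/2$ for large $N$,
with $M$ independent of the sequence $z$. This suffices also for $H_{m,N}$, because
$\I N^{-1}\Tr(H_{m,N}-z^2)^{-1}\le2\I g(z)/\RE z$.

On $\Omega$ we have $\I\Sigma_i\ge\delta/3$ for all $i$. Lemma 2 applies under $\P'$, with constants independent of $M$.
So on $\Omega$, apart from probability $o(1)$, all diagonal entries of $G$ and of all $G^{(i)}$ are bounded by $C$. It
follows that at least $cN$ neighbours $j$ of $i$ have $\I G^{(i)}_{jj}\ge c$.

Condition on a minor $X^{(i)}$ with this property. Let $\gamma$ be an independent centred Gaussian vector with covariance
$\I G^{(i)}$, and put $Z=N^{-1/2}\sum_j\gamma_jx_{ij}$. By \eqref{schur}, for $0<\ve<1$,
$$
\P'\{|G_{ii}|\ge\ve\}\le2\,\P'\{|Z|\le\ve^{-1/2}\}.
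$$
By Markov's inequality, except with probability $C\ve$, at least $cN/2$ of the $\gamma_j$ in this sum have modulus at
least $\ve$. Each $x_{ij}$ falls outside any given interval of length $u/2$ with probability at least $\theta$.

We now use the Kolmogorov--Rogozin inequality \cite[Chapter 2]{Pe}. If independent summands fall outside any given
interval of length $l$ with probabilities at least $\theta_j$, then their sum falls in an interval of length $l'\ge l$ with
probability at most $Cl'/(l\sqrt{\sum\theta_j})$. With $l=\ve u/(2\sqrt N)$ this gives
$$
\P'\{|G_{ii}|\ge\ve\}\le C\ve+C\ve^{-3/2}M^{-1/2}.
$$
Take $M=\ve^{-5}$ and average $\I G_{ii}$ over $i$. We obtain $\delta\,\P'(\Omega)\le C\ve+o(1)$, which proves the first
assertion when $\ve$ is small. If the conclusion of Theorem 1 held, then for $\delta=\frac12\pi\varrho(\lambda)$
inequality \eqref{point} would bound the same upper limit by $-2\delta^2y^2$. This is impossible for large $y$.
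\hfill$\Box$

\vskip 0.3cm
{\it Proof of the Corollary.} We return to the notation \eqref{sN}. The upper bounds for $R_N$ follow from \eqref{point}.
The function $s=s_0-4\ii r(\zeta+\ii)^{-2}$ has $\I s(\ii)=\pi\varrho+r$ and $I(s)=2r^2$. Its imaginary part on $\R$ is
$\pi\varrho+4r(1-t^2)/(1+t^2)^2$. So it belongs to $\cH$ for $-\pi\varrho/4\le r\le2\pi\varrho$, and this gives the lower
bounds.

For the last assertion, note that $\{\nu_s((-1,1))\le\ve\}$ is closed and $\{\nu_s([-1,1])<\ve\}$ is open. As $I$ is a good
rate function, it suffices to minimize $I$ under the condition $\nu_s((-1,1))=0$ and to find a minimizer without atoms.
Consider
$$
s_*=\RE s_0+\ii\pi\varrho\,\zeta/\sqrt{\zeta^2-1}.
$$
The primitive $\ii\pi\varrho(\sqrt{\zeta^2-1}-\zeta)$ of $s_*-s_0$ maps $\C_+$ conformally onto a half-disc of radius
$\pi\varrho$, whose area is $2\pi I(s_*)$. The imaginary part of this primitive equals $-\pi\varrho t$ on $(-1,1)$, and has
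zero normal derivative on the rest of $\R$. For any competitor $s$, the imaginary part of a primitive of $s-s_0$ has the
same values on $(-1,1)$, up to a constant, and has Dirichlet integral $2\pi I(s)$. By the Dirichlet principle the minimum is
$I(s_*)=\pi^2\varrho^2/4=(\pi^2/16)(2\varrho)^2$. \hfill$\Box$

\end{document}
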